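\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheoremstyle{boldbody}{}{}{\bfseries\itshape}{}{\bfseries}{.}{ }{}
\theoremstyle{boldbody}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corol}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\Var}{Var}

\title[A large batch in a Processor Sharing queue]{Sojourn time of a large batch in the $M^{[X]}/G/1$ Processor Sharing queue: limit laws and critical load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the sojourn time $\Omega_b$ of a tagged batch of $b$ jobs in the $M^{[X]}/G/1$ Processor Sharing queue, and the number $L_b$ of jobs that it leaves behind, when $b\to\infty$ and the other traffic is fixed. Batch sizes and service times have finite variance, and the service time $S$ has a continuous distribution with unbounded support.

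At any load $\varrho<1$, a non-degenerate limit law of the centered and scaled variable $\Omega_b$ must be Gaussian, an extreme value law with index in $[-1/2,0]$, or the law of the difference of independent Gaussian and Rayleigh variables. A Gaussian limit holds if and only if
$$
\PP(V>t)^2=o(\PP(S>t)),
$$
where $V$ is the FIFO waiting time in the $M/G/1$ queue with the same load and service times. For exponential service times, the limit is Gaussian when $\varrho<1/2$, and it is of Weibull, Gumbel or Fr\'echet type when $1/2<\varrho<1$, $\varrho=1$ or $\varrho>1$, respectively.

For $\varrho<1$, we also characterize the tightness of $L_b$. We bound asymptotically the probability that the batch ends its busy period, and show that it converges to this bound exactly for strong subexponential service times. For exponential service times, $L_b$ is of order $b^{\varrho}$ and this probability is of order $b^{-\varrho/(1-\varrho)}$.
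\end{abstract}

\maketitle

\section{Introduction}

\subsection{The queuing model}

A virtualized computing platform executes a request as a collection of parallel jobs, and answers it only when the slowest job is done. In data centers, one request may have hundreds or thousands of components \cite{RR22}. It is therefore useful to know how the response time of a request behaves when its number of jobs is large.

We represent the platform by one server with unit speed, working under the Processor Sharing (PS) discipline. Batches arrive at the points of a Poisson process with rate $\lambda>0$. Batch sizes are distributed as $B\geq1$, service times are distributed as $S$, and all these variables are independent. We take $\E(S)=1$, so that the load is $\varrho=\lambda\E(B)$. Let $F$ be the distribution function of $S$ and $\Fb=1-F$. \emph{Throughout the paper} we assume that
\begin{equation}
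\E(B^2)<\infty,\quad \E(S^2)<\infty,\quad F\text{ is continuous},\quad \Fb(t)>0\text{ for all }t.
\label{H}
\end{equation}

A tagged batch of $b$ jobs arrives at time $0$ and finds $N_0<\infty$ jobs with finite residual service times. This initial state may be random. Its law does not depend on $b$, and it is independent of the tagged service times and of later arrivals. The stationary state, when $\varrho<1$, is one example. We denote by
\begin{itemize}
\item $\Omega_b$ the departure time of the last tagged job;
\item $L_b$ the number of jobs in the queue just after $\Omega_b$;
\item $T_b\geq\Omega_b$ the first time at which the queue is empty.
\end{itemize}

The mean sojourn time of a \emph{job} in this queue is studied in \cite{KMR71,AAB05}. For exponential service times and geometric batches, its distribution is given in \cite{GQS18}. In the same setting, Guillemin, Quintuna Rodriguez, Simonian and Nasri \cite{GQSN20} reduce the distribution of the sojourn time of a \emph{batch} to a partial differential equation. The Laplace transform is obtained in \cite{GSNQ20} and the stationary tail in \cite{GSNQ21}. The earlier paper \cite{GQS19} uses the bound $\Omega_b\leq T_b$, and builds an approximation by placing the tagged departures uniformly among those of the residual busy period. For general service times, the batch sojourn time under PS is evaluated by simulation in \cite{RR22}.

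The variable $\Omega_b$ is the maximum of $b$ strongly dependent sojourn times. This raises the basic question of extreme value theory: \emph{which limit laws can it have as $b$ grows?} We have not found this question in the literature. Fluid and Gaussian approximations for a PS queue holding many jobs are known \cite{CKW97,WW00}. They do not settle it, because the size of the longest tagged job is random and tends to infinity with $b$.

\subsection{Contribution of the paper}
Let $\cN$ be a standard Gaussian variable and $\cE$ an independent exponential variable with mean $1$. The extreme value law with index $\xi$ is that of
$$
\cG_\xi=\frac{\cE^{-\xi}-1}{\xi}\quad(\xi\neq0),\qquad \cG_0=-\log\cE .
$$
Under assumption (\ref{H}), we obtain the following results.

\textbf{A)} For $\varrho<1$, and with no further regularity of $F$, any non-degenerate limit of $(\Omega_b-c_b)/d_b$ is, up to location and scale, one of
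$$
\cN,\qquad \cN-\kappa\sqrt{\cE}\quad(\kappa>0),\qquad \cG_\xi\quad(-\tfrac12\leq\xi\leq0).
$$
We give a necessary and sufficient condition for the Gaussian limit, which involves only $F$ and $\varrho$ (Section \ref{Sec:Laws}).

\textbf{B)} Suppose that $\Fb$ decays regularly at an exponential rate $\mu$, in the sense of (\ref{Gumbel}). Then the limit is Gaussian below the critical load
$$
\varrho_c=\frac{\mu}{2\,(\E(e^{\mu S/2})-1)}
$$
and is an extreme value law above it, including in overload. For exponential service times, $\varrho_c=1/2$ and the index is $\xi=\varrho-1$. All three kinds of limit in \textbf{A)} occur (Section \ref{Sec:Light}).

\textbf{C)} For $\varrho<1$, we determine exactly when $L_b$ is tight. We prove an asymptotic upper bound on $\PP(L_b=0)$, and show that convergence to this bound characterizes strong subexponential service times. In the model of \cite{GQSN20}, with exponential service times and geometric batches of parameter $q$, we find
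\begin{equation}
\PP(L_b=0)\sim\Gamma\left(\frac{2-\varrho}{1-\varrho}\right)\bigl[(1-q)(1-\varrho)\,b\bigr]^{-\frac{\varrho}{1-\varrho}},
\label{LastGeo}
\end{equation}
whereas the uniform placement of \cite{GQS19} would give the limit $1-\varrho$ (Section \ref{Sec:Left}).

The threshold $1/2$ has a simple explanation. With exponential service times, the longest tagged job has size about $\log b$. When it has received service $t$, the queue holds about $b\,e^{-(1-\varrho)t}$ jobs. About $b^\varrho$ jobs thus remain when it leaves, and this quantity competes with the fluctuations of $T_b$, which are of order $\sqrt b$.

We use the time change of Yashkov \cite{Yas83} and Grishechkin \cite{Gri92}, which turns a PS queue into a branching population. The closest work that we know on such populations is that of Jagers, Klebaner and Sagitov \cite{JKS07}. They observe a large subcritical population at fractions of its extinction time, whereas we observe it at the death of its last ancestor. A competition between Gaussian and extreme value limits is also known for maxima of strongly correlated Gaussian sequences \cite{MY75}.

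\section{A branching representation}
\label{Sec:Branch}

In this section, the load $\varrho>0$ is arbitrary. We express $\Omega_b$ and $L_b$ through a branching population and estimate its fluctuations. We write $\Rightarrow$ for convergence in distribution. The notation $X_b=O_P(Y_b)$ means that $X_b/Y_b$ is tight, and $X_b=o_P(Y_b)$ that it tends to $0$ in probability.

\subsection{The time change}
Consider a population where an individual born at time $u$ with lifetime $s$ is alive on $[u,u+s[$. While alive, it bears litters at the points of a Poisson process with rate $\lambda$. Litter sizes are distributed as $B$ and lifetimes as $S$, all independently. At time $0$ there are $b$ ancestors whose lifetimes $S_1,\dots,S_b$ are the tagged service times, and $N_0$ ancestors whose lifetimes are the initial residual service times.

For $1\leq k\leq b$, let $Z_k(t)$ count the members of the family of ancestor $k$ alive at time $t$, the ancestor included. Let $Z_0(t)$ be the total count for the other $N_0$ families. The pairs $(S_k,Z_k)$, $k\geq1$, are i.i.d.\ and independent of $Z_0$. Suppressing all deaths gives a Markov branching process with finite second moments, so $\E(Z_1(t)^2)$ is locally bounded. Set
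$$
Z=\sum_{k=0}^bZ_k,\qquad M_b=\max_{1\leq k\leq b}S_k,\qquad \cE_b=b\,\Fb(M_b).
$$
By (\ref{H}), $M_b\to\infty$ and $\PP(\cE_b\geq y)=(1-y/b)^b$ for $0\leq y\leq b$. Hence $\cE_b\Rightarrow\cE$. For real $v>1$, we also define the quantile $t_v=\min\{t:\Fb(t)=1/v\}$.

The following representation is the classical one of \cite{Yas83,Gri92}.

\begin{lemma}
The queue can be constructed in such a way that
\begin{equation}
\Omega_b=\int_0^{M_b}Z(t)\,\dd t,\qquad L_b=Z(M_b),\qquad T_b=\int_0^\infty Z(t)\,\dd t.
\label{Rep}
\end{equation}
\end{lemma}

\begin{proof}
Litters are born with stochastic intensity $\lambda Z(t-)$. On the time scale $x=\int_0^tZ(u)\,\dd u$, they therefore arrive as a Poisson process with rate $\lambda$, stopped at extinction. On that scale, each living individual ages at rate $1/Z$. These are the dynamics of the PS queue until it empties, with age playing the role of attained service. The last tagged job leaves when $t=M_b$.
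\end{proof}

\subsection{Moment estimates}
Let $m(t)=\E(Z_1(t))$ and
$$
a(t)=\int_0^tm(u)\,\dd u,\qquad w(t)=1+\varrho\,a(t).
$$
The family of an ancestor with given lifetime $s$ has mean size
\begin{equation}
\mathbf 1_{s>t}+\varrho\int_0^{s\wedge t}m(t-u)\,\dd u\;\leq\;w(t)
\label{CondMean}
\end{equation}
at time $t$. Averaging over $s$ gives $m\leq w$ and
\begin{equation}
m=\Fb+\varrho\,\Fb*m,\qquad\text{that is,}\qquad m=\sum_{n\geq1}\varrho^{n-1}\,\Fb^{*n},
\label{Renewal}
\end{equation}
where $*$ is the convolution of functions on $\mathbb R^+$. Define the measure $U(\dd t)=\delta_0(\dd t)+\varrho\,m(t)\,\dd t$. For locally bounded $h$, the equation $y=h+\varrho\,\Fb*y$ has the unique locally bounded solution $y=U*h$. In particular, $m=U*\Fb$.

\begin{lemma}
There is a constant $C$ such that $\E(Z_1(t)^2)\leq C\,m(t)\,w(t)$ for all $t\geq0$.
\label{LemSecond}
\end{lemma}

\noindent
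The proof is given in Appendix \ref{App1}. This bound shows that $\Omega_b$ and $L_b$ are close to deterministic functions of $M_b$.

\begin{lemma}
As $b\to\infty$,
\begin{align}
L_b&=b\,m(M_b)+O_P\Bigl(w(M_b)+\sqrt{b\,m(M_b)\,w(M_b)}\Bigr),
\label{ConcL}\\
\Omega_b&=b\,a(M_b)+O_P\bigl(\sqrt b\,M_b\,w(M_b)\bigr).
\label{ConcO}
\end{align}
\end{lemma}

\begin{proof}
Condition on the initial state and on $M_b=t$, and let $u\leq t$. One tagged ancestor has lifetime $t$. By (\ref{CondMean}), its family and the $N_0$ initial families have total mean size at most $(N_0+1)w(u)$ at time $u$.

The other $b-1$ families are independent copies of $Z_1$ conditioned on $S_1\leq t$. The two means $\E(Z_1(u)\mid S_1\leq t)$ and $\E(Z_1(u)\mid S_1>t)$ lie in $[0,w(u)]$, so the first differs from $m(u)$ by at most $\Fb(t)w(u)$. By Lemma \ref{LemSecond}, the variance of each copy is at most $C\,m(u)w(u)/F(t)$. The conditional expectation of $|Z(u)-b\,m(u)|$ is therefore at most
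$$
(N_0+2+\cE_b)\,w(u)+\sqrt{C\,b\,m(u)\,w(u)/F(t)}.
$$
The variables $N_0$, $\cE_b$ and $1/F(M_b)$ are tight. Taking $u=t$ and applying Markov's inequality gives (\ref{ConcL}). Integrating over $u\in[0,t]$, where $m(u)\leq w(u)\leq w(t)$, gives (\ref{ConcO}).
\end{proof}

\section{The limit laws in the stable queue}
\label{Sec:Laws}

We now take $\varrho<1$ and classify the limit laws of $\Omega_b$. By (\ref{Renewal}), $a(\infty)=1/(1-\varrho)$. Set
$$
r(t)=\int_t^\infty m(u)\,\dd u .
$$
Let $V$ be the stationary waiting time in the FIFO $M/G/1$ queue with \emph{single} arrivals at rate $\varrho$ and service time $S$. Comparing (\ref{Renewal}) with the Pollaczek--Khinchine formula gives
\begin{equation}
\PP(V>t)=\varrho(1-\varrho)\,r(t),\qquad t\geq0.
\label{PK}
\end{equation}

\subsection{Separating the sum from the maximum}
Let $R_k(t)=\int_t^\infty Z_k(u)\,\dd u$. Then $R_0(0)<\infty$ almost surely, and $R_1(0)$ is a busy period started by one job. A busy period started by work $x$ has mean $x/(1-\varrho)$ and variance $x\lambda\E(X^2)/(1-\varrho)^3$, where $X$ is the work in one batch. Since $\E(X^2)=\E(B)\Var(S)+\E(B^2)$, the variance of $R_1(0)$ is
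$$
\sigma^2=\frac{\Var(S)+\lambda\,\E(B^2)}{(1-\varrho)^3}.
$$

\begin{prop}
For $\varrho<1$, we have
\begin{equation}
\Omega_b=b\,a(M_b)+\sigma\sqrt b\;\cN_b,\qquad\text{where}\quad(\cN_b,\cE_b)\Rightarrow(\cN,\cE).
\label{Decomp}
\end{equation}
\label{PropDecomp}
\end{prop}

\begin{proof}
\textbf{(i)} We first show that
\begin{equation}
T_b-\Omega_b=b\,r(M_b)+o_P(\sqrt b).
\label{Gap}
\end{equation}
By (\ref{Rep}),
$$
T_b-\Omega_b-b\,r(M_b)=R_0(M_b)+\sum_{k=1}^b\bigl[R_k(M_b)-r(M_b)\bigr].
$$
The first term is at most $R_0(0)$. The summand of the longest-lived ancestor is bounded in absolute value by $r(0)+\max_{1\leq k\leq b}R_k(0)$. This is $o_P(\sqrt b)$, because $R_1(0)$ is square integrable.

For the other summands, let $v(t)=\Var R_1(t)$. By dominated convergence, $v(t)\to0$ as $t\to\infty$. Since $R_1(t)-r(t)$ is centered,
$$
\bigl|\E(R_1(t)-r(t);\,S_1\leq t)\bigr|=\bigl|\E(R_1(t)-r(t);\,S_1>t)\bigr|\leq\sqrt{v(t)\Fb(t)} .
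$$
Given $M_b=t$, the sum of these $b-1$ independent summands thus has second moment at most
$$
b\,v(t)\left(\frac1{F(t)}+\frac{b\,\Fb(t)}{F(t)^2}\right).
$$
At $t=M_b$ this is $o_P(b)$, which proves (\ref{Gap}).

\textbf{(ii)} We next prove an asymptotic independence of the kind known for sums and maxima \cite{CT79}. Let $\zeta_k=R_k(0)-r(0)$, fix $y\geq0$ and real $u$, and put $I_b=\{\Fb(S_1)<y/b\}$. For $b>y$, this event has probability $y/b$, and the Cauchy--Schwarz inequality gives $\E(|\zeta_1|;I_b)=o(b^{-1/2})$. Hence $\E(e^{iu\zeta_1/\sqrt b};I_b)=y/b+o(1/b)$, and
$$
\E\Bigl(e^{iu(\zeta_1+\dots+\zeta_b)/\sqrt b};\ \cE_b\geq y\Bigr)
=\Bigl(1-\frac{\sigma^2u^2/2+y+o(1)}{b}\Bigr)^b\longrightarrow e^{-\sigma^2u^2/2}\,e^{-y}.
$$
Since $T_b=R_0(0)+b\,r(0)+\zeta_1+\dots+\zeta_b$ and $r(0)-r=a$, the result follows from (\ref{Gap}).
\end{proof}

\subsection{Classification}
Two laws have the same \emph{type} if one is the image of the other under an increasing affine map. We use three classical facts (\cite[Section VIII.2]{Fel71}, \cite[Chapter 1 and Appendix B]{HF06}).

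\begin{itemize}
\item[\textbf{a)}] Suppose that $X_j\Rightarrow X$ and $\alpha_jX_j+\beta_j\Rightarrow X'$, with $\alpha_j>0$ and non-degenerate limits. Then $(\alpha_j,\beta_j)$ converges to the unique pair $(\alpha,\beta)$ with $\alpha>0$ such that $X'$ has the law of $\alpha X+\beta$.
\item[\textbf{b)}] Suppose that a non-degenerate distribution function $H$ has the same type as its power $H^k$ for every $k>0$. Then $H$ has the type of some $\cG_\xi$, and the scale factor from $H$ to $H^k$ is $k^\xi$.
\item[\textbf{c)}] Suppose that the maximum of $b$ i.i.d.\ variables, centered and divided by $\delta_b>0$, has a non-degenerate limit. Then this limit has the type of some $\cG_\xi$, and $\delta_b=b^{\xi+o(1)}$. If the variables are bounded, then $\xi\leq0$.
\end{itemize}

The variable $a(M_b)$ in (\ref{Decomp}) is a maximum of i.i.d.\ variables. Fact \textbf{c)} does not apply directly, however, since the relative weight of the two terms of (\ref{Decomp}) could oscillate with $b$. We deal with this by letting the dilations of $b$ act on the limit points of that weight.

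\begin{prop}
Let $\varrho<1$.

A) If $(\Omega_b-c_b)/d_b$ converges to a non-degenerate law for some constants $c_b$ and $d_b>0$, then this law has the type of $\cN$, of $\cN-\kappa\sqrt\cE$ with $\kappa>0$, or of $\cG_\xi$ with $-1/2\leq\xi\leq0$.

B) Some choice of constants gives a non-degenerate Gaussian limit if and only if
\begin{equation}
\PP(V>t)^2=o\bigl(\PP(S>t)\bigr),\qquad t\to\infty.
\label{Crit}
\end{equation}
In that case,
\begin{equation}
\frac1{\sqrt b}\Bigl(\Omega_b-\frac b{1-\varrho}\Bigr)\Rightarrow\sigma\cN .
\label{CLT}
\end{equation}
\label{PropTypes}
\end{prop}

\begin{proof}
\textbf{A)} Let $G$ be the limit law, and set
$$
Y_b=a(M_b),\qquad X_b=\frac{b\,Y_b-c_b}{d_b},\qquad s_b=\frac{\sigma\sqrt b}{d_b},
$$
so that $X_b+s_b\cN_b\Rightarrow G$. The joint distribution function of $(\cN_b,\cE_b)$ converges uniformly, since its limit is continuous. Also, $a$ is strictly increasing and $\{M_b\leq t\}=\{\cE_b\geq b\Fb(t)\}$ almost surely. Therefore
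\begin{equation}
\sup_{x,y}\bigl|\PP(\cN_b\leq x,\,Y_b\leq y)-\PP(\cN\leq x)\,\PP(Y_b\leq y)\bigr|\longrightarrow0.
\label{Indep}
\end{equation}

\textbf{A.1} The sequence $s_b$ is bounded. Otherwise $X_b/s_b+\cN_b$ would tend to $0$ in probability along a subsequence. This would give $(\cN_b,X_b/s_b)\Rightarrow(\cN,-\cN)$, contradicting (\ref{Indep}). It follows that $X_b$ is tight.

Let $\cK\subset[0,\infty[$ be the compact set of limit points of $s_b$, and suppose that $s_{b_j}\to s$ with $b_j\to\infty$. By (\ref{Indep}), every subsequential limit $H$ of $X_{b_j}$ satisfies
\begin{equation}
\widehat G(u)=\widehat H(u)\,e^{-s^2u^2/2},
\label{Deconv}
\end{equation}
where hats denote characteristic functions. Thus $X_{b_j}$ converges to a distribution function $H_s$ which depends only on $s$.

\textbf{A.2} Let $k>0$ be real and let $b_j'\sim kb_j$ be integers. Since $Y_b$ is the maximum of $b$ i.i.d.\ variables, $(b_jY_{b_j'}-c_{b_j})/d_{b_j}\Rightarrow H_s^k$. By (\ref{Decomp}) and (\ref{Indep}),
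$$
\frac{(b_j/b_j')\,\Omega_{b_j'}-c_{b_j}}{d_{b_j}}\Rightarrow G_{s,k},
$$
where $G_{s,k}$ is the convolution of the law $H_s^k$ with that of $s\cN/\sqrt k$. This law is non-degenerate, including when $s=0$, since $G_{0,k}=G^k$.

By fact \textbf{a)}, $G_{s,k}$ has the type of $G$, with a scale factor $\alpha(s,k)>0$, and $d_{b_j'}/d_{b_j}\to k\,\alpha(s,k)$. Since $G_{s,k}$ is weakly continuous in $k$, the same fact shows that $\alpha(s,k)$ is continuous in $k$. We obtain
$$
s_{b_j'}\longrightarrow\Phi_k(s):=\frac{s}{\sqrt k\,\alpha(s,k)}\in\cK .
$$
This holds for every choice of the sequences $b_j$ and $b_j'$. Hence $\Phi_1$ is the identity and $\Phi_l\circ\Phi_k=\Phi_{kl}$ on $\cK$.

\textbf{A.3} Let $s$ be the smallest or the largest point of $\cK$. The continuous function $h(\tau)=\Phi_{e^\tau}(s)$ has an extremum at $\tau=0$. Every neighborhood of $0$ thus contains points $\tau_1\neq\tau_2$ with $h(\tau_1)=h(\tau_2)$. Applying $\Phi_{e^\tau}$ gives $h(\tau+\tau_1)=h(\tau+\tau_2)$ for all $\tau$. So $h$ has arbitrarily small periods, and it is constant.

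If this extreme point $s$ is positive, it follows that $\alpha(s,k)=k^{-1/2}$ for all $k$. Canceling the Gaussian factor in the characteristic function of $G_{s,k}$ shows that $H_s^k$ is the image of $H_s$ under an affine map with slope $k^{-1/2}$. By fact \textbf{b)},
\begin{equation}
H_s\text{ is degenerate or has the type of }\cG_{-1/2}=2(1-\sqrt\cE).
\label{Alt}
\end{equation}

When $\max\cK>0$, relations (\ref{Deconv}) and (\ref{Alt}) give one of the first two kinds of limit. When $\max\cK=0$, we have $s_b\to0$ and $X_b\Rightarrow G$. As $a(S)$ is bounded, fact \textbf{c)} shows that $G$ has the type of $\cG_\xi$ with $\xi\leq0$, and that $d_b=b^{1+\xi+o(1)}$. The convergence $s_b\to0$ then forces $\xi\geq-1/2$.

\textbf{B)} By (\ref{PK}), condition (\ref{Crit}) means that $r^2=o(\Fb)$. If it holds, then
$$
b\,r(M_b)^2=\cE_b\,\frac{r(M_b)^2}{\Fb(M_b)}\longrightarrow0
$$
in probability, and (\ref{CLT}) follows from (\ref{Decomp}).

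Conversely, suppose that $G$ is Gaussian. Then $0\notin\cK$, for otherwise $G^k=G_{0,k}$ would have the type of $G$ for every $k$, contradicting fact \textbf{b)}. So (\ref{Alt}) holds at both extreme points of $\cK$. By (\ref{Deconv}), $H_s$ is also Gaussian or degenerate. It is therefore degenerate at both points, and both equal the standard deviation of $G$. Hence $s_b$ has a positive limit and $X_b$ converges to a constant. In other words,
$$
\sqrt b\,(Y_b-c_b')\longrightarrow0\quad\text{in probability}
$$
for some constants $c_b'$.

Now $\PP(M_b\leq t_b)\to e^{-1}$ and $\PP(M_b\geq t_{2b})\to1-e^{-1/2}$. Both limits are positive, so $a(t_{2b})-a(t_b)=o(b^{-1/2})$. Summing this estimate over $b,2b,4b,\dots$ gives $r(t_b)=o(b^{-1/2})$. For $t_b\leq t<t_{b+1}$, we have $r(t)\leq r(t_b)$ and $\Fb(t)\geq1/(b+1)$. This proves (\ref{Crit}).
\end{proof}

The proof of Proposition \ref{PropDecomp} shows that $T_b$ always satisfies (\ref{CLT}). In view of (\ref{Gap}), the bound $\Omega_b\leq T_b$ is thus accurate to within $o_P(\sqrt b)$ exactly when (\ref{Crit}) holds.

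\section{The critical load for light-tailed service times}
\label{Sec:Light}

In this section, we identify the limit for regular light tails. The load $\varrho>0$ is again arbitrary.

\subsection{Regular tails}
Assume that there are a positive function $\gamma$ and a number $0<\mu\leq\infty$ such that, as $t\to\infty$,
\begin{equation}
\frac{\Fb(t+x\gamma(t))}{\Fb(t)}\longrightarrow e^{-x}\quad(x\in\mathbb R),\qquad\gamma(t)\longrightarrow\frac1\mu .
\label{Gumbel}
\end{equation}
Gamma and phase-type laws satisfy (\ref{Gumbel}) with $\mu<\infty$. Weibull laws with shape larger than $1$ satisfy it with $\mu=\infty$.

By monotonicity, the first convergence is locally uniform in $x$. It implies $\Fb(t+1)/\Fb(t)\to e^{-\mu}$, hence $-t^{-1}\log\Fb(t)\to\mu$. With $\gamma_b=\gamma(t_b)$, we obtain
\begin{equation}
\frac{t_b}{\log b}\to\frac1\mu,\qquad\frac{M_b-t_b}{\gamma_b}=-\log\cE_b+o_P(1),\qquad\gamma_b=b^{o(1)},
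\label{MaxLim}
\end{equation}
where the last estimate comes from fact \textbf{c)}.

Define
$$
\varrho_c=\left(\int_0^\infty e^{\mu t/2}\,\Fb(t)\,\dd t\right)^{-1}<1,
$$
with $\varrho_c=0$ if $\mu=\infty$, and consider the equation
\begin{equation}
\varrho\int_0^\infty e^{-\theta t}\,\Fb(t)\,\dd t=1,\qquad\theta>-\mu.
\label{Malthus}
\end{equation}
Its left-hand side is finite and continuous in $\theta$, and decreases strictly to $0$. There is thus at most one root. A root exists when $\varrho\geq\varrho_c$; it equals $-\mu/2$ if $\varrho=\varrho_c$ and is larger if $\varrho>\varrho_c$.

Whenever the root exists, the function $e^{-\theta t}\Fb(t)$ is continuous and decays exponentially. The key renewal theorem \cite[Chapter XI]{Fel71}, applied to (\ref{Renewal}), then gives
\begin{equation}
m(t)\sim c_\theta\,e^{\theta t},\qquad c_\theta=\left(\varrho^2\int_0^\infty t\,e^{-\theta t}\,\Fb(t)\,\dd t\right)^{-1}.
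\label{Key}
\end{equation}
We set $\xi=\theta/\mu$, with $\xi=0$ if $\mu=\infty$, and $\ell_b=b\,m(t_b)$. By (\ref{MaxLim}) and (\ref{Key}), $\ell_b=b^{1+\xi+o(1)}$.

\begin{prop}
Assume (\ref{Gumbel}).

A) If $\varrho<\varrho_c$, the Gaussian limit (\ref{CLT}) holds.

B) If $\varrho>\varrho_c$, whether the queue is stable or not, then $\xi>-1/2$ and
\begin{equation}
\frac{\Omega_b-b\,a(t_b)}{\gamma_b\,\ell_b}\Rightarrow\cG_\xi .
\label{GEV}
\end{equation}

C) Let $\varrho=\varrho_c$, and suppose that $e^{\mu t}\Fb(t)\to K\in[0,\infty]$. If $K=0$, then (\ref{GEV}) holds with $\xi=-1/2$. If $K=\infty$, then (\ref{CLT}) holds. Otherwise,
$$
\frac1{\sqrt b}\Bigl(\Omega_b-\frac b{1-\varrho}\Bigr)\Rightarrow\sigma\cN-\frac{2c_\theta}{\mu\sqrt K}\sqrt\cE .
$$

D) Whenever (\ref{Malthus}) has a root, $L_b/\ell_b\Rightarrow\cE^{-\xi}$.
\label{PropLight}
\end{prop}

\begin{proof}
\textbf{A)} Choose $\kappa\in\,]\mu/2,\mu[$ with $\varrho\int_0^\infty e^{\kappa t}\Fb(t)\,\dd t<1$. By (\ref{Renewal}), $e^{\kappa t}m(t)$ is integrable, so $r(t)=O(e^{-\kappa t})$. Since $\Fb(t)=e^{-\mu t+o(t)}$, condition (\ref{Crit}) holds.

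\textbf{B)} and \textbf{D)} Suppose that the root exists. By (\ref{Key}), $m(t_b+\gamma_bx)/m(t_b)\to e^{\xi x}$ locally uniformly in $x$. Together with (\ref{MaxLim}), this gives $b\,m(M_b)/\ell_b\Rightarrow\cE^{-\xi}$ and
\begin{equation}
\frac{b\,a(M_b)-b\,a(t_b)}{\gamma_b\,\ell_b}=\int_0^{(M_b-t_b)/\gamma_b}\frac{m(t_b+\gamma_bx)}{m(t_b)}\,\dd x\;\Rightarrow\;\cG_\xi .
\label{Main}
\end{equation}
Moreover, $w(t)=O((1+t)e^{\theta^+t})$, where $x^+=\max(x,0)$. Both $w(M_b)$ and $M_b\,w(M_b)$ are therefore $O_P(b^{\xi^++\varepsilon})$ for every $\varepsilon>0$.

Since $\xi>-1$, we have $\xi^+<1+\xi$. The error in (\ref{ConcL}) is thus $o_P(\ell_b)$, which proves \textbf{D)}. If $\varrho>\varrho_c$, then $\xi>-1/2$, so that $1/2+\xi^+<1+\xi$. The error in (\ref{ConcO}) is then $o_P(\gamma_b\ell_b)$, which proves \textbf{B)}.

\textbf{C)} Here $\mu<\infty$, $\varrho<1$ and $\theta=-\mu/2$. If $K=0$, then $\ell_b^2/b\sim c_\theta^2e^{-\mu t_b}/\Fb(t_b)\to\infty$, and (\ref{GEV}) follows from (\ref{Decomp}) and (\ref{Main}). If $K>0$, then (\ref{Key}) gives
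$$
\frac{r(t)}{\sqrt{\Fb(t)}}\longrightarrow\frac{2c_\theta}{\mu\sqrt K},
$$
the limit being $0$ when $K=\infty$. We conclude by writing
$$
b\,a(M_b)=\frac b{1-\varrho}-\sqrt{b\,\cE_b}\;\frac{r(M_b)}{\sqrt{\Fb(M_b)}}
$$
in (\ref{Decomp}).
\end{proof}

For example, gamma service times with shape $k$ have $\varrho_c=k/(2^{k+1}-2)$. At that load, the shapes $k<1$, $k=1$ and $k>1$ realize the three cases of \textbf{C)}. When $\mu=\infty$, the limit is Gumbel at every positive load.

\subsection{Exponential service times}
In the $M^{[X]}/M/1$ queue, $m(t)=e^{(\varrho-1)t}$. Hence $\mu=\gamma_b=c_\theta=K=1$, $t_b=\log b$, $\xi=\varrho-1$ and $\ell_b=b^\varrho$. Proposition \ref{PropLight} takes the following form. It applies in particular to the variables $\Omega_{n,b}$ of \cite{GQSN20}, for each fixed initial occupancy $n$.

\begin{corol}
Suppose that $S$ is exponential and $\E(B^2)<\infty$. At every load, $L_b/b^\varrho\Rightarrow\cE^{1-\varrho}$. With $\sigma^2=(1+\lambda\E(B^2))/(1-\varrho)^3$, we have
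\begin{align*}
b^{-1/2}\Bigl(\Omega_b-\frac b{1-\varrho}\Bigr)&\Rightarrow\sigma\cN&&\text{if }\varrho<\tfrac12,\\
b^{-1/2}\,(\Omega_b-2b)&\Rightarrow\sigma\cN-2\sqrt\cE&&\text{if }\varrho=\tfrac12,\\
b^{-\varrho}\Bigl(\Omega_b-\frac b{1-\varrho}\Bigr)&\Rightarrow-\frac{\cE^{1-\varrho}}{1-\varrho}&&\text{if }\tfrac12<\varrho<1,\\
b^{-1}\,\Omega_b-\log b&\Rightarrow-\log\cE&&\text{if }\varrho=1,\\
b^{-\varrho}\,\Omega_b&\Rightarrow\frac{\cE^{1-\varrho}}{\varrho-1}&&\text{if }\varrho>1.
\end{align*}
\end{corol}

\section{The jobs left behind}
\label{Sec:Left}

We return to the case $\varrho<1$. We determine when a large batch leaves only a bounded number of jobs behind it, and how often it leaves none.

\subsection{A criterion for tightness}
Let $p(t)=\PP(Z_1(t)>0)$. This function is positive and non-increasing. Since $w$ is now bounded, Lemma \ref{LemSecond} and the Cauchy--Schwarz inequality $m(t)^2\leq p(t)\,\E(Z_1(t)^2)$ give a constant $C_1$ such that
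\begin{equation}
p(t)\leq m(t)\leq C_1\,p(t),\qquad t\geq0.
\label{pm}
\end{equation}
In particular, $p$ is integrable and tends to $0$.

\begin{prop}
For $\varrho<1$, the sequence $L_b$ is tight if and only if $m(t)=O(\Fb(t))$, that is, if and only if the density of $V$ is $O(\PP(S>t))$. In that case, the Gaussian limit (\ref{CLT}) holds.
\label{PropTight}
\end{prop}

\begin{proof}
By (\ref{ConcL}), $L_b$ is tight if and only if $b\,m(M_b)=\cE_b\,m(M_b)/\Fb(M_b)$ is tight. The condition is therefore sufficient.

For the converse, let $t\to\infty$ and $b=\lceil1/\Fb(t)\rceil$. The probability of $\{M_b\leq t\}$ tends to $e^{-1}$. On this event, (\ref{pm}) gives
$$
b\,m(M_b)\geq b\,p(t)\geq\frac{m(t)}{C_1\Fb(t)} .
$$
Tightness thus forces $m/\Fb$ to be bounded.

Finally, if $m=O(\Fb)$, then $r(t)=O(\E(S-t)^+)$. The inequality $(\E(S-t)^+)^2\leq\Fb(t)\,\E(S^2;S>t)$ then yields (\ref{Crit}).
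\end{proof}

\subsection{The probability of ending the busy period}
Let $Q(u)=\E(u^B)$. For $0\leq z<1$, define
$$
\phi_z(t)=1-\E\bigl(z^{Z_1(t)}\bigr),\qquad\psi_z=\lambda\,[1-Q(1-\phi_z)],\qquad g_z(t)=\exp\Bigl(-\int_0^t\psi_z(u)\,\dd u\Bigr),
$$
and $\pi(z)=g_z(\infty)$. Note that $\phi_0=p$. Since $0<\psi_z\leq\varrho\,\phi_z\leq\varrho(1-z)m$, we have $0<\pi(z)<1$, and $\pi(z)\to1$ as $z\to1$.

\begin{lemma}
For $0\leq z<1$,
\begin{equation}
\frac{\phi_z(t)}{g_z(t)}=(1-z)\Fb(t)+\int_0^t\Fb(t-u)\,\frac{\psi_z(u)}{g_z(u)}\,\dd u
\label{EqPhi}
\end{equation}
and
\begin{equation}
\E\bigl(z^{L_b}\bigr)=b\int_0^\infty\E\bigl(z^{Z_0(t)}\bigr)\,g_z(t)\,\bigl[1-\phi_z(t)-z\,\Fb(t)\,g_z(t)\bigr]^{b-1}\,\dd F(t).
\label{EqL}
\end{equation}
\end{lemma}

\begin{proof}
Given $S_1=s$, the litters of the ancestor form a Poisson process on $[0,s]$. The conditional expectation of $z^{Z_1(t)}$ is therefore $g_z(t)/g_z(t-s)$ if $s\leq t$, and $z\,g_z(t)$ if $s>t$. Thus
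$$
1-\phi_z(t)=z\,\Fb(t)\,g_z(t)+g_z(t)\int_0^t\frac{\dd F(s)}{g_z(t-s)} .
$$
An integration by parts, with $(1/g_z)'=\psi_z/g_z$, gives (\ref{EqPhi}). The same identity shows that the bracket in (\ref{EqL}) equals $\E(z^{Z_1(t)};S_1\leq t)$. Formula (\ref{EqL}) follows by decomposing according to the index and the lifetime $t$ of the longest-lived tagged ancestor.
\end{proof}

The law $F$ is called \emph{strong subexponential}, and we write $F\in\mathcal S^*$ \cite{Klu88}, if
$$
(\Fb*\Fb)(t)\sim2\,\E(S)\,\Fb(t),\qquad t\to\infty .
$$
This class contains the Pareto laws with finite mean, the lognormal laws and the Weibull laws with shape less than $1$. The next lemma, proved in Appendix \ref{App2}, is in the spirit of the results of \cite{CNW73} on age-dependent branching processes with heavy-tailed lifetimes.

\begin{lemma}
For $\varrho<1$ and $0\leq z<1$,
$$
\liminf_{t\to\infty}\frac{\phi_z(t)}{\Fb(t)}\geq y_z:=\frac{1-z\,\pi(z)}{1-\varrho}.
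$$
The ratio converges to $y_z$ if and only if $F\in\mathcal S^*$.
\label{LemRatio}
\end{lemma}

\begin{prop}
Let $\varrho<1$. Then
\begin{equation}
\limsup_{b\to\infty}\PP(L_b=0)\leq(1-\varrho)\,\pi(0)<1-\varrho,
\label{Bound}
\end{equation}
and $\PP(L_b=0)\to(1-\varrho)\pi(0)$ if and only if $F\in\mathcal S^*$. In that case, $L_b$ converges in distribution, with
\begin{equation}
\lim_{b\to\infty}\E\bigl(z^{L_b}\bigr)=\frac{(1-\varrho)\,\pi(z)}{1-\varrho\,z\,\pi(z)},\qquad0\leq z<1.
\label{LimL}
\end{equation}
\label{PropSub}
\end{prop}

\begin{proof}
Substitute $t=t_{b/x}$ in (\ref{EqL}), so that $\Fb(t)=x/b$. This gives
$$
\E\bigl(z^{L_b}\bigr)=\int_0^b\E\bigl(z^{Z_0(t)}\bigr)\,g_z(t)\left[1-\frac xb\left(\frac{\phi_z(t)}{\Fb(t)}+z\,g_z(t)\right)\right]^{b-1}\dd x .
$$
The bracket lies between $0$ and $F(t)=1-x/b$, so the integrand is at most $e^{-x/2}$ for $b\geq2$. For fixed $x$, we have $t\to\infty$ as $b\to\infty$. Then $\E(z^{Z_0(t)})\to1$, because the initial families die out.

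By Lemma \ref{LemRatio}, the upper limit of the integrand is at most
\begin{equation}
\pi(z)\exp\bigl(-x\,[y_z+z\,\pi(z)]\bigr),
\label{Integrand}
\end{equation}
and this is its limit when $F\in\mathcal S^*$. The integral of (\ref{Integrand}) over $x>0$ is the right-hand side of (\ref{LimL}). Fatou's lemma at $z=0$ now gives (\ref{Bound}). When $F\in\mathcal S^*$, dominated convergence gives (\ref{LimL}). This limit tends to $1$ as $z\to1$, so $L_b$ converges in distribution.

Suppose finally that $F\notin\mathcal S^*$. By Lemma \ref{LemRatio}, there are $\varepsilon>0$ and $u_j\to\infty$ such that $p(u_j)\geq(1+2\varepsilon)\,y_0\,\Fb(u_j)$. Take $b_j=\lceil1/\Fb(u_j)\rceil$ and $1<x<1+\varepsilon$. For large $j$ we have $t_{b_j/x}\leq u_j$, and therefore
$$
b_j\,p(t_{b_j/x})\geq(1+2\varepsilon)\,y_0\geq(x+\varepsilon)\,y_0 .
$$
Along the sequence $b_j$, the bound (\ref{Integrand}) for $z=0$ thus improves by the factor $e^{-\varepsilon y_0}$ on an interval of values of $x$. Hence $\limsup_j\PP(L_{b_j}=0)<(1-\varrho)\pi(0)$.
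\end{proof}

We note three consequences.
\begin{itemize}
\item By Proposition \ref{PropTight}, the Gaussian limit (\ref{CLT}) holds at every load $\varrho<1$ when $F\in\mathcal S^*$.

\item Suppose that the other jobs arrive singly, that is, $B=1$. Then $\psi_z=\varrho\,\phi_z$, and (\ref{EqPhi}) gives $\phi_z/g_z=(1-z)m$. Hence $(1/g_z)'=\varrho(1-z)m$ and $\pi(z)=(1-\varrho)/(1-\varrho z)$. For every $F\in\mathcal S^*$ satisfying (\ref{H}), we obtain the same geometric limit
$$
\PP(L_b=k)\longrightarrow(1-\varrho)^2\,[\varrho(2-\varrho)]^k,\qquad k\geq0.
$$

\item Let $J_b$ be the number of jobs served up to time $T_b$. In the approximation of \cite[Hypothesis 1]{GQS19}, the last of them is tagged with probability $\E(b/J_b)$. This tends to $1-\varrho$ by the law of large numbers. By (\ref{Bound}), the true probability is asymptotically smaller for every service law satisfying (\ref{H}).
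\end{itemize}

\subsection{Light tails and geometric batches}
For the tails of Section \ref{Sec:Light} with $\mu<\infty$, and when (\ref{Malthus}) has a root, the same probability decays as a power of $b$.

\begin{prop}
Let $\varrho<1$. Assume that (\ref{Gumbel}) holds with $\mu<\infty$ and that (\ref{Malthus}) has a root $\theta$, which is then negative. Set $\nu=\mu/|\theta|>1$. The limit $\chi=\lim_{t\to\infty}p(t)/m(t)$ exists and is positive, and
$$
\PP(L_b=0)\sim\pi(0)\,\Gamma(1+\nu)\;b\;\Fb\left(\frac{\log(c_\theta\,\chi\,b)}{|\theta|}\right)=b^{1-\nu+o(1)}.
$$
\label{PropLast}
\end{prop}

\begin{proof}
The existence of $\chi$ is a classical property of subcritical populations \cite{Jag75}, and we include a short argument. Put $\Delta=(\varrho p-\psi_0)/g_0$. Taylor's formula gives $0\leq\varrho p-\psi_0\leq\lambda\E(B^2)p^2/2$. By (\ref{pm}) and (\ref{Key}), it follows that $\Delta(u)=O(e^{2\theta u})$. Equation (\ref{EqPhi}) at $z=0$ reads
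$$
\frac p{g_0}=\Fb-\Fb*\Delta+\varrho\,\Fb*\frac p{g_0},\qquad\text{hence}\qquad\frac p{g_0}=m-m*\Delta .
$$
For $u\leq t$, the ratio $m(t-u)/m(t)$ is bounded by a constant times $e^{-\theta u}$, and it tends to $e^{-\theta u}$ as $t\to\infty$. Dominated convergence gives
$$
\chi=\pi(0)\left(1-\int_0^\infty e^{-\theta u}\Delta(u)\,\dd u\right),
$$
and $\chi>0$ by (\ref{pm}).

Now let $\Pi=-\log(1-p(S))$. Since $p$ is non-increasing and $p(t)\sim c_\theta\chi e^{\theta t}$, the event $\{\Pi\leq x\}$ coincides, up to a null set, with an event of the form
$$
\bigl\{S\geq|\theta|^{-1}\log(c_\theta\chi/x)+o(1)\bigr\},\qquad x\downarrow0 .
$$
By (\ref{Gumbel}), $\PP(\Pi\leq x)\sim\Fb(|\theta|^{-1}\log(c_\theta\chi/x))$, and this function is regularly varying at $0$ with index $\nu$. For such a variable, Karamata's theorem \cite[Section XIII.5]{Fel71} states that $\E(e^{-s\Pi})\sim\Gamma(1+\nu)\,\PP(\Pi\leq1/s)$ as $s\to\infty$. Hence
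$$
\int_0^\infty(1-p(t))^{b-1}\,\dd F(t)\sim\Gamma(1+\nu)\,\Fb\left(\frac{\log(c_\theta\,\chi\,b)}{|\theta|}\right)=b^{-\nu+o(1)}.
$$
Any bounded range of $t$ contributes an exponentially small amount to this integral. In (\ref{EqL}) with $z=0$, we may therefore replace the factor $\PP(Z_0(t)=0)\,g_0(t)$ by its limit $\pi(0)$. This gives the result.
\end{proof}

\begin{corol}
Let $S$ be exponential and $\varrho<1$. Then $b^{\varrho/(1-\varrho)}\,\PP(L_b=0)$ has a finite positive limit. If moreover $\PP(B=k)=(1-q)q^{k-1}$ for $k\geq1$, with $0\leq q<1$, then (\ref{LastGeo}) holds.
\end{corol}

\begin{proof}
Here $\nu=1/(1-\varrho)$ and $c_\theta=1$. By Proposition \ref{PropLast}, the limit is $\Gamma(1+\nu)\,\pi(0)\,\chi^{-\nu}$.

Differentiating (\ref{EqPhi}) with $\Fb(t)=e^{-t}$ gives $p'=-p+(1-p)\psi_0$, with $p(0)=1$. In the geometric case, set $\eta=q+\lambda$, so that $1-\eta=(1-q)(1-\varrho)$. Then
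$$
\psi_0=\frac{\lambda\,p}{1-q+qp},\qquad\frac{p'}p=-\frac{1-\eta+\eta p}{1-q+qp}=-(1-\varrho)-\frac{\psi_0}{1-q}.
$$
Taking $p$ as the integration variable, we find
$$
-\log\pi(0)=\int_0^1\frac{\lambda\,\dd p}{1-\eta+\eta p},\qquad\text{hence}\qquad\pi(0)=(1-\eta)^{\lambda/\eta}.
$$
Since $m(t)=e^{-(1-\varrho)t}$, integrating the last expression of $p'/p$ gives $\chi=\pi(0)^{1/(1-q)}$. Therefore
$$
\pi(0)\,\chi^{-\nu}=\pi(0)^{-\eta/(1-\eta)}=(1-\eta)^{-\varrho/(1-\varrho)},
$$
which is (\ref{LastGeo}).
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{LemSecond}}
\label{App1}
\textbf{A)} We first compute $m_2(t)=\E[Z_1(t)(Z_1(t)-1)]$. Set $\lambda_2=\lambda\,\E[B(B-1)]$. Given $S_1=s$, we have $Z_1(t)=\mathbf 1_{s>t}+D$, where $D$ is a Poisson sum over the litters of the ancestor. Its conditional moments are
\begin{align*}
\E(D)&=\varrho\int_0^{s\wedge t}m(t-u)\,\dd u,\\
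\E[D(D-1)]&=\E(D)^2+\int_0^{s\wedge t}\bigl[\varrho\,m_2(t-u)+\lambda_2\,m(t-u)^2\bigr]\dd u .
\end{align*}
Since $Z_1(Z_1-1)=2D\,\mathbf 1_{s>t}+D(D-1)$, averaging over $s$ gives
$$
m_2=h+\lambda_2\,\Fb*m^2+\varrho\,\Fb*m_2,
$$
where
$$
h(t)=2\varrho\,\Fb(t)\,a(t)+2\varrho^2\int_0^t\Fb(u)\,m(t-u)\,[a(t)-a(t-u)]\,\dd u .
$$
By (\ref{Renewal}), $h=2\varrho\,am-\varrho\,\Fb*(2\varrho\,am)$, so that $U*h=2\varrho\,am$. As $m_2$ is locally bounded and $U*\Fb=m$, we conclude that
\begin{equation}
m_2=2\varrho\,a\,m+\lambda_2\;m*m^2 .
\label{m2}
\end{equation}

\textbf{B)} We next show that, for some $c>0$,
\begin{equation}
m(t+u)\geq c\,m(t)\,m(u),\qquad t,u\geq0.
\label{Super}
\end{equation}
Since $m=U*\Fb$ and $\Fb\leq1$ is non-increasing, we have $m(t)\leq m(s)+\varrho\int_s^tm(v)\,\dd v$ for $s\leq t$. Gronwall's lemma gives $m(t)\leq e^{\varrho(t-s)}m(s)$. With $c_0=e^{-\varrho}\min(1,\varrho)$, it follows that
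$$
U([t-1,t])\geq c_0\,m(t),\qquad t\geq0,
$$
where for $t\leq1$ we use the atom of $U$ at $0$ and $m(0)=1$.

Fix $t$. The function $y(u)=m(t+u)$ solves $y=h_t+\varrho\,\Fb*y$, with
$$
h_t(u)=\int_{[0,t]}\Fb(t+u-s)\,U(\dd s).
$$
For $u\leq1$, we have $h_t(u)\geq\Fb(2)\,U([t-1,t])\geq c_0\,\Fb(2)\,m(t)$. Hence, for every $u\geq0$,
$$
m(t+u)=(U*h_t)(u)\geq c_0\,\Fb(2)\,m(t)\,U([u-1,u])\geq c_0^2\,\Fb(2)\,m(t)\,m(u).
$$
This proves (\ref{Super}).

\textbf{C)} By (\ref{Super}),
$$
(m*m^2)(t)=\int_0^t\bigl[m(t-u)\,m(u)\bigr]\,m(u)\,\dd u\leq c^{-1}m(t)\,a(t).
$$
Inserting this bound in (\ref{m2}) and using $\E(Z_1^2)=m+m_2$ proves the lemma. $\blacksquare$

\subsection{Proof of Lemma \ref{LemRatio}}
\label{App2}
Fix $z$, and set $y=\phi_z/\Fb$ and
$$
k(t)=\frac1{\Fb(t)}\int_0^{t/2}\Fb(u)\,\Fb(t-u)\,\dd u\;\geq\;\int_0^{t/2}\Fb(u)\,\dd u .
$$
Then $\liminf k\geq1$, and $F\in\mathcal S^*$ if and only if $k(t)\to1$.

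Split the integral in (\ref{EqPhi}) at $t/2$. The part over $[0,t/2]$ equals
$$
\Fb(t)\left[\frac1{g_z(t/2)}-1+D(t)\right],\qquad D(t)=\int_0^{t/2}\left(\frac{\Fb(t-u)}{\Fb(t)}-1\right)\frac{\psi_z(u)}{g_z(u)}\,\dd u\geq0 .
$$
For the other part, note that $\phi_z\leq p\to0$. Thus $\psi_z(u)\,g_z(t)/g_z(u)\sim\varrho\,\phi_z(u)$ as $t\to\infty$, uniformly in $u\in[t/2,t]$. Multiplying (\ref{EqPhi}) by $g_z(t)/\Fb(t)$ therefore gives
\begin{equation}
y(t)=1-z\,\pi(z)+o(1)+g_z(t)\,D(t)+(\varrho+o(1))\,k(t)\,\overline y(t),
\label{Eqy}
\end{equation}
where $\overline y(t)$ is the average of $y$ over $[t/2,t]$ with weight $\Fb(u)\Fb(t-u)$.

\textbf{A)} If $\liminf y$ is finite, (\ref{Eqy}) gives $\liminf y\geq1-z\pi(z)+\varrho\liminf y$. So $\liminf y\geq y_z$ in all cases.

\textbf{B)} Suppose that $F\in\mathcal S^*$. Since $\psi_z/g_z\leq\varrho\,y\,\Fb/\pi(z)$, we have
$$
D(t)\leq\frac{\varrho}{\pi(z)}\left(k(t)-\int_0^{t/2}\Fb(u)\,\dd u\right)\sup_{u\leq t}y(u)=o(1)\sup_{u\leq t}y(u).
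$$
Fix $\varrho'\in\,]\varrho,1[$. For large $t$, (\ref{Eqy}) yields $y(t)\leq2+\varrho'\sup_{u\leq t}y(u)$. As $y\leq1/\Fb$ is locally bounded, $y$ is bounded, and so $D(t)\to0$. Relation (\ref{Eqy}) now gives $\limsup y\leq1-z\pi(z)+\varrho\limsup y$. Together with \textbf{A)}, this shows that $y(t)\to y_z$.

\textbf{C)} Suppose that $y(t)\to y_z$. Then $\overline y(t)\to y_z$ as well. Since $D\geq0$ and $y_z=1-z\pi(z)+\varrho\,y_z>0$, relation (\ref{Eqy}) forces $\limsup k\leq1$. Hence $F\in\mathcal S^*$. $\blacksquare$

\end{document}
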